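# A short convergence proof for gradient descent with the NGD stepsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Hoai, Vinh and Chung on their adaptive gradient method NGD. The theorem says that, for a convex objective on $\mathbb R^n$ with a minimizer and a locally Lipschitz gradient, the iterates converge to a minimizer and $f(x^k)-f_*=O(\frac1k)$ from some index on. Up to a bounded factor, the NGD stepsizes are nonincreasing. One triangle inequality and a telescoping sum then show that the steps are square summable, which forces the stepsize to be reduced only finitely often. The proof covers all admissible parameters, improves the constant in the rate, and shows that one safeguard of the algorithm can be omitted.

**Keywords.** convex programming, gradient descent method, adaptive stepsize, locally Lipschitz gradient

**Mathematics Subject Classification (2010).** 90C25, 65K10

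## 1. Introduction

Gradient descent (GD) is the basic first-order method for the problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{P}$$

with $f$ differentiable. We write $X^*$ for the set of minimizers and $f_*$ for the minimum value. From an initial point $x^0$, the method iterates

$$x^{k+1}=x^k-\lambda_k\nabla f(x^k).\tag{1}$$

There are three usual ways to choose the stepsize $\lambda_k>0$.

(i) A *constant stepsize* in $(0,\frac2L)$ gives the rate $O(\frac1k)$ for convex $f$ with a minimizer, but requires a global Lipschitz constant $L$ of $\nabla f$ [9].

(ii) A *line search* needs no knowledge of $L$, at the price of extra evaluations in each iteration [1].

(iii) An *adaptive rule* computes $\lambda_k$ from information already available. The rule AdGD of Malitsky and Mishchenko [7] uses the last two gradients. For convex $f$ with a minimizer, it converges even if $\nabla f$ is only locally Lipschitz.

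Hoai, Vinh and Chung [4] combined ideas from AdGD with the summable growth factors of Liu, Wang and Liu [6]. Their main result [4, Theorem 2.1] concerns the resulting method, NGD, under the same assumptions as AdGD. It gives convergence of the iterates and an eventual $O(\frac1k)$ bound for the last iterate. Hoai and Thai [3] later developed the rule for composite problems, which we do not treat.

The difficulty is to bound the iterates, since no Lipschitz constant is available until this is done. The proof in [4] follows [7]. It uses an energy that couples the distance to a solution, the step length and the objective gap. To telescope this energy, it verifies the ratio condition $\lambda_{k+1}^2/\lambda_k^2\le 1+\lambda_k/\lambda_{k-1}$ for large $k$. The later analyses of AdGD in [5, 8] also use a coupled energy and a condition of this type. The proof in [4] then shows in turn that the stepsizes are bounded away from zero, that they converge, and that they are reduced only finitely often. It is natural to ask how much of this chain is needed.

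**Contributions:** For convex $f$ with a minimizer and a locally Lipschitz gradient, we obtain the following.

(i) We prove [4, Theorem 2.1] in full, **without the coupled energy or the ratio condition**, and without first proving a lower bound or a limit for the stepsizes. The new step is inequality (9), which shows that the steps are square summable.

(ii) The constant $1-\eta_0$ in the rate, where $\eta_0<\frac12$ is a parameter of NGD, **improves to $\frac12$**. The safeguard in NGD that enforces the ratio condition may be dropped.

(iii) If $f$ is also locally strongly convex, the same argument gives **eventual linear convergence**.

The other ingredients are known. The use of (5) to control step lengths comes from [7, 8]. Dividing by a convergent product is a standard device, as in [10]. Deducing bounded iterates from square summable steps is the quasi-Fejér argument of [2]. Counting geometric reductions is familiar from backtracking, and appears for a linesearch-free method in [11]. The final telescoping is the textbook one [1, Chapter 10]. All of these steps are written out below.

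Section 2 contains the algorithm and the proofs, and Section 3 concludes.

## 2. Convergence of the GD scheme with the NGD stepsize

We work under the hypotheses of [4].

**Assumption 1:** $X^*\neq\emptyset$.

**Assumption 2:** $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is locally Lipschitz (equivalently, Lipschitz on every bounded set).

---

**Algorithm 2.1 (NGD [4])**

**Step 0.** Fix $x^0\in\mathbb R^n$, $\lambda_{-1}=\lambda_0>0$, $0<\eta_1<\eta_0<\frac12$, and numbers $\varepsilon_k>0$ with $\sum_{k\ge0}\varepsilon_k<\infty$. Compute $x^1$ by (1) and let $k=1$.

**Step 1.** If

$$\|\nabla f(x^k)-\nabla f(x^{k-1})\|>\frac{\eta_0}{\lambda_{k-1}}\|x^k-x^{k-1}\|,\tag{2}$$

take

$$\lambda_k=\eta_1\frac{\|x^k-x^{k-1}\|}{\|\nabla f(x^k)-\nabla f(x^{k-1})\|}.\tag{3}$$

Otherwise take $\lambda_k=(1+\varepsilon'_{k-1})\lambda_{k-1}$, where

$$\varepsilon'_{k-1}=\begin{cases}\min\big\{\varepsilon_{k-1},\sqrt{1+\lambda_{k-1}/\lambda_{k-2}}-1\big\}&\text{if }\lambda_{k-1}<\lambda_{k-2},\\ \varepsilon_{k-1}&\text{otherwise.}\end{cases}\tag{4}$$

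**Step 2.** Compute $x^{k+1}$ by (1), increase $k$ by one, and go to Step 1.

---

The stopping test is omitted because the theorem concerns the infinite sequence. We call iteration $k$ a *cut* if (2) holds. From (4) we use only that $0<\varepsilon'_k\le\varepsilon_k$.

Write $g^k=\nabla f(x^k)$ and $\delta_k=f(x^k)-f_*\ge0$. For $x^*\in X^*$, convexity gives $\langle g^{k+1},x^k-x^{k+1}\rangle\le\delta_k-\delta_{k+1}$ and $\langle g^k,x^k-x^*\rangle\ge\delta_k$. By (1), these become

$$\lambda_k\langle g^{k+1},g^k\rangle\le\delta_k-\delta_{k+1},\tag{5}$$

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\lambda_k\delta_k+\lambda_k^2\|g^k\|^2.\tag{6}$$

We remove the permitted growth from the stepsize by setting

$$p_k=\prod_{i=0}^{k-1}(1+\varepsilon_i),\qquad \mu_k=\frac{\lambda_k}{p_k}.$$

Here $p_0=1$, and $p_k$ increases to a limit $p\le\exp(\sum_i\varepsilon_i)<\infty$. For every $k\ge0$,

$$0<\mu_{k+1}\le\mu_k\qquad\text{and}\qquad\mu_{k+1}\|g^{k+1}-g^k\|\le\tfrac12\mu_k\|g^k\|.\tag{7}$$

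Indeed, test (2) at iteration $k+1$ reads $\|g^{k+1}-g^k\|>\eta_0\|g^k\|$. If it fails, then (7) follows from $0<\lambda_{k+1}\le(1+\varepsilon_k)\lambda_k$ and $\eta_0<\frac12$. If it holds, then $x^{k+1}\ne x^k$, so $g^k\ne0$, and (3) gives

$$0<\frac{\mu_{k+1}}{\mu_k}\le\frac{\lambda_{k+1}}{\lambda_k}=\frac{\eta_1\|g^k\|}{\|g^{k+1}-g^k\|}<\frac{\eta_1}{\eta_0}<1.\tag{8}$$

This again implies (7), since $\eta_1<\frac12$.

**Lemma 2.1.** *Under Assumptions 1 and 2, Algorithm 2.1 satisfies $\sum_{k\ge0}\lambda_k^2\|g^k\|^2<\infty$, and $\{x^k\}$ is bounded.*

*Proof.* Let $u^k=\mu_kg^k$. By the triangle inequality,

$$\big\|u^{k+1}-\tfrac12u^k\big\|\le\mu_{k+1}\|g^{k+1}-g^k\|+\big|\mu_{k+1}-\tfrac12\mu_k\big|\,\|g^k\|\le\|u^k\|,\tag{9}$$

because (7) bounds each of the two summands by $\frac12\|u^k\|$. The positive weights $w_k=\mu_{k+1}/p_k$ are nonincreasing. Squaring (9), and using (5) and $\delta_{k+1}\ge0$, we get

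$$\|u^{k+1}\|^2-\tfrac34\|u^k\|^2\le\langle u^{k+1},u^k\rangle=w_k\lambda_k\langle g^{k+1},g^k\rangle\le w_k\delta_k-w_{k+1}\delta_{k+1}.$$

Summing over $k=0,\dots,N$ gives

$$\tfrac14\sum_{k=0}^N\|u^k\|^2\le\|u^0\|^2+w_0\delta_0\qquad\text{for every }N.$$

Since $\lambda_k\|g^k\|\le p\|u^k\|$, the first claim follows. The second follows from (6), which gives $\|x^k-x^*\|^2\le\|x^0-x^*\|^2+\sum_{i\ge0}\lambda_i^2\|g^i\|^2$. □

**Lemma 2.2.** *Under Assumptions 1 and 2, Algorithm 2.1 makes only finitely many cuts.*

*Proof.* By Lemma 2.1, $\nabla f$ has a Lipschitz constant $L$ on the set of iterates. Suppose that iteration $k+1$ is the $m$-th cut. Then (2) gives $\eta_0<L\lambda_k$, while (7) and (8) give $\mu_k\le(\eta_1/\eta_0)^{m-1}\lambda_0$. Hence

$$\eta_0<Lp\lambda_0(\eta_1/\eta_0)^{m-1},$$

which bounds $m$. □

Let $\bar k\ge1$ be any index such that (2) fails for all $k\ge\bar k$. This is the index used in [4]. From $\bar k$ on, the stepsizes increase.

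**Theorem 2.1.** *Under Assumptions 1 and 2, the iterates of Algorithm 2.1 converge to a point of $X^*$. For every $x^*\in X^*$ and every $k\ge\bar k+1$,*

$$f(x^k)-f_*\le\frac{\|x^{\bar k}-x^*\|^2}{2\lambda_{\bar k}(k-\bar k)}\le\frac{1-\eta_0}{\lambda_{\bar k}}\,\frac{\|x^{\bar k}-x^*\|^2}{k-\bar k}.\tag{10}$$

The last expression is the bound of [4, Theorem 2.1].

*Proof.* Let $i\ge\bar k$. Iteration $i+1$ is not a cut, so $\|g^{i+1}-g^i\|\le\frac12\|g^i\|$. By the Cauchy–Schwarz inequality, $\langle g^{i+1},g^i\rangle\ge\frac12\|g^i\|^2$. Thus (5) yields

$$\lambda_i\|g^i\|^2\le2(\delta_i-\delta_{i+1}).\tag{11}$$

In particular, $\{\delta_i\}_{i\ge\bar k}$ is nonincreasing. Inserting (11) into (6) and using $\lambda_i\ge\lambda_{\bar k}$, we obtain

$$\|x^{i+1}-x^*\|^2+2\lambda_{\bar k}\delta_{i+1}\le\|x^i-x^*\|^2.\tag{12}$$

Therefore

$$2\lambda_{\bar k}(k-\bar k)\delta_k\le2\lambda_{\bar k}\sum_{i=\bar k}^{k-1}\delta_{i+1}\le\|x^{\bar k}-x^*\|^2.$$

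This proves (10), since $\frac12<1-\eta_0$.

The bounded sequence $\{x^k\}$ has a cluster point $\bar x$, and $\bar x\in X^*$ by (10) and the continuity of $f$. By (12) with $x^*=\bar x$, the sequence $\{\|x^k-\bar x\|\}_{k\ge\bar k}$ is nonincreasing. It has a subsequence tending to zero, so $x^k\to\bar x$. □

The strongly convex case needs only one extra term.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold and let $x^*\in X^*$. Suppose that $f$ is $\sigma$-strongly convex, with $\sigma>0$, on the compact set $\overline{\operatorname{conv}}\{x^*,x^0,x^1,\dots\}$. Then, for all $k\ge\bar k$,*

$$\|x^{k+1}-x^*\|^2+2\lambda_{\bar k}\big(f(x^{k+1})-f_*\big)\le(1-\sigma\lambda_{\bar k})\|x^k-x^*\|^2.$$

*Proof.* Now $\langle g^k,x^k-x^*\rangle\ge\delta_k+\frac\sigma2\|x^k-x^*\|^2$, so we may subtract $\sigma\lambda_k\|x^k-x^*\|^2$ from the right side of (6). Insert (11) and use $\lambda_k\ge\lambda_{\bar k}$ as before. □

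**Remark 2.1.**

(i) By Theorem 2.2, both $\|x^k-x^*\|^2$ and $f(x^k)-f_*$ converge linearly with factor $1-\sigma\lambda_{\bar k}$. This is smaller than the factor $1-\frac{\sigma\lambda_{\bar k}}{2(1-\eta_0)}$ in [4, Theorem 2.2].

(ii) The stepsizes increase from $\bar k$ on and never exceed $p\lambda_0$, so they converge to a positive limit. In [4] this fact is a step toward the finiteness of the number of cuts. Here it is a consequence.

(iii) All the results remain true if (4) is replaced by $\varepsilon'_{k-1}=\varepsilon_{k-1}$, because only $0<\varepsilon'_k\le\varepsilon_k$ was used.

(iv) Lemma 2.2 bounds the number of cuts but not the time of the last one. As in [4], no a priori bound on $\bar k$ is asserted.

## 3. Conclusion

For a convex objective with a minimizer and a locally Lipschitz gradient, the convergence theorem for NGD follows in three steps. First, the rescaled stepsizes are nonincreasing, and (9) makes the steps square summable. Second, the iterates are therefore bounded, which allows only finitely many cuts. Third, after the last cut the classical descent argument applies. The Lipschitz property is used only once, to count the cuts.
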